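\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\Y{\mathbf{Y}}
\def\B{\mathbf{B}}
\def\P{\mathbf{P}}
\def\PP{\mathcal{P}}
\def\D{\mathcal{D}}
\def\dist{{\rm dist}}

\begin{document}

\title[Six rates for the joint+marginal hierarchy]{The six generic convergence rates of the joint+marginal hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Lasserre's ``joint+marginal'' semidefinite relaxations of a polynomial program with inequality constraints that depends on a parameter $y\in[-1,1]^p$. The parameter has a density bounded above and below by positive constants, and the feasible sets are nonempty and lie strictly inside a ball constraint. For generic data of given degrees (at least two), we prove that the error at order $i$ has exact order $i^{-1}$, $i^{-2}$, $i^{-5/2}$, $i^{-3}\log i$ or $i^{-3}$, or else decreases geometrically. In the last case it decreases no faster than geometrically, unless the optimal value function is a polynomial. The rate can be read from the value function and the active constraints. For suitable dimensions and degrees, each rate occurs on an open set of data. The rates $i^{-5/2}$ and $i^{-3}\log i$ already occur for convex quadratic programs, with two and three parameters respectively.
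\end{abstract}

\keywords{Parametric and polynomial optimization; semidefinite relaxations; lower bounds; genericity}
\subjclass{90C22, 90C31, 41A25, 14P10}
\maketitle

\section{Introduction}

Let $\P_y$ be a polynomial optimization problem that depends on a parameter $y\in\Y$, with optimal value $J(y)$, and let $\varphi$ be a probability measure on $\Y$. The {\it joint+marginal} approach of Lasserre \cite{las} treats all these problems at once by a hierarchy of semidefinite programs. Their values $\rho_i$ converge to $\rho=\int J\,d\varphi$, and their duals provide polynomial minorants that converge to $J$ in $L_1(\varphi)$. No rate is given in \cite{las}, and one may ask how far these convergence statements can be strengthened.

Without parameters much is known. Nie \cite{nie} proved that convergence is finite for generic data. In the worst case, after the polynomial bounds of Baldi and Mourrain \cite{bm}, Blomenhofer et al.\ \cite{opt} obtained the optimal order $(\log i)^4/i^2$, and $i^{-4}$ under linear independence of the active gradients. These results concern one fixed polynomial, whereas here the minorant to be certified has growing degree. For problems of this second kind, upper bounds have been derived by combining approximation theory with an effective Positivstellensatz \cite{khj,stl}. Zhu, Oster and Khoo \cite{ssos} give upper bounds for the parametric hierarchy in a trigonometric setting.

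On the side of lower bounds, it is classical that a jump and a kink limit polynomial approximation in $L_1$ to the orders $i^{-1}$ and $i^{-2}$; see e.g.\ \cite{dl}. The generic singularities of programs with {\it one} parameter were classified by Jongen, Jonker and Twilt \cite{jjt}. With more parameters, ever more complicated singularities become unavoidable, so one might expect ever more rates.

We show that, whatever the number of variables and parameters, the generic list has six entries. This is a parametric counterpart of Nie's theorem.

\subsection*{Contribution}
We restrict attention to inequality constraints, to a cube $\Y$, and to densities bounded above and below.

(a) We give lower bounds for individual instances. Besides jumps and kinks, we identify another obstruction: a constraint may become active while its gradient is nearly dependent on the other active gradients. For instance, for the convex quadratic program
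\begin{equation}\label{qp}
\min_{u\in\R^k,\,v\in\R}\{\,|u|^2+v\::\:v\geq0,\ v\geq y_1+y'\cdot u\,\},\qquad y=(y_1,y')\in[-1,1]^{k+1},
\end{equation}
with inactive ball constraints added, the error has exact order $i^{-5/2}$ if $k=1$ and $i^{-3}\log i$ if $k=2$. Both rates survive generic small perturbations.

(b) We construct sum of squares certificates that match the lower bounds up to constant factors. So in the five polynomial regimes, the relaxations have the same order of accuracy as the best polynomial approximation of $J$.

(c) We prove that no other obstruction matters for generic data. No classification of singularities is needed. Instead we show that away from jumps of the optimal value there is an exact penalty, and that away from jumps and kinks the minimizer satisfies Kojima's strong stability conditions.

Several tools are borrowed. Averaging against a squared kernel is the polynomial kernel method \cite{ff,gkv}. The multiplier $(1-h/H)^{2N}$ is used in \cite{schw}, and certifying a Taylor remainder by a matrix Positivstellensatz follows \cite{hn}. That minimizers of convex programs such as (\ref{qp}) need not be Lipschitz in the parameter goes back to Robinson \cite{rob}.

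\section{The relaxations and their rates}

\subsection*{The parametric optimization problem}
Let $\Y:=[-1,1]^p$, and let $\varphi$ be a probability measure on $\Y$ whose density lies between two positive constants. Fix a ball $\B:=\{x\in\R^n:|x|\leq R\}$ and integers $d_0,\ldots,d_m\geq2$. The {\it data} are $\theta=(f,h_1,\ldots,h_m)$, polynomials in $(x,y)$ of degrees at most $d_0,\ldots,d_m$. The problem $\P_y$ is
\[J(y):=\min\{f(x,y):x\in\K_y\},\qquad \K_y:=\{x\in\B:h_j(x,y)\geq0,\ j=1,\ldots,m\}.\]
Let $\D$ be the interior of the set of data for which every $\K_y$, $y\in\Y$, is nonempty and contained in the interior of $\B$. A property is {\it generic} if it holds on $\D$ outside a nowhere dense semi-algebraic set. Such a set has measure zero.

\subsection{Semidefinite relaxations}
Let $\K:=\{(x,y):y\in\Y,\ x\in\K_y\}$. Complete the list $(h_j)$ with the polynomials $1$, $R^2-|x|^2$ and $1-y_l^2$, $l\leq p$. Let $Q_i$ be the set of sums $\sum_j\sigma_jh_j$ over the completed list, with $\sigma_j$ a sum of squares and $\deg\sigma_jh_j\leq2i$. The relaxations of \cite{las} are
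\begin{align*}
\rho_i&:=\inf\{\textstyle\mathcal L(f):\mathcal L\mbox{ linear},\ \mathcal L\geq0\mbox{ on }Q_i,\ \mathcal L(y^\beta)=\int y^\beta d\varphi\mbox{ for }|\beta|\leq2i\},\\
\rho_i^*&:=\sup\{\textstyle\int q\,d\varphi:q\in\R[y],\ \deg q\leq 2i,\ f-q\in Q_i\}.
\end{align*}
Thus $\rho-\rho_i^*$ is the best $L_1(\varphi)$ error of a certified minorant. (If only $|\beta|\leq i$ is imposed, as printed in \cite{las}, the primal value lies between $\rho^*_{\lfloor i/2\rfloor}$ and $\rho_i$, and our results are unchanged.)

We write $\lesssim$, $\gtrsim$, $\asymp$ for inequalities up to positive constants that may depend on the instance, valid for large $i$ or small $\delta$. Let $E_d$ be the distance in $L_1(\Y)$ from $J$ to the polynomials of degree at most $d$. Restricting $\mathcal L$ to measures on the compact set $\K$, duality bounds $\rho_i$ by the supremum of $\int q\,d\varphi$ over all $q\leq J$ of degree at most $2i$. Hence
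\begin{equation}\label{chain}
E_{2i}\,\lesssim\,\rho-\rho_i\,\leq\,\rho-\rho_i^*.
\end{equation}

\subsection{The generic rates}
Consider a piece $\Gamma$ of smooth hypersurface in the interior of $\Y$. We say that $J$ has a {\it jump} along $\Gamma$ if it extends continuously to $\Gamma$ from each side, with different limits. It has a {\it kink} if it is continuous and $\nabla J$ has a jump. Gradients of active constraints are taken with respect to $x$, unless stated otherwise.

\begin{thm}\label{main}
For generic $\theta\in\D$, let $e_i$ denote either $\rho-\rho_i$ or $\rho-\rho^*_i$. The first condition in the following list that holds determines the order of $e_i$.

{\rm (a)} If $J$ is discontinuous, then $e_i\asymp i^{-1}$.

{\rm (b)} If $J$ has a kink, then $e_i\asymp i^{-2}$.

{\rm (c)} If some $\P_y$ has a minimizer with exactly $n$ active constraints, whose gradients are linearly dependent, then $e_i\asymp i^{-5/2}$.

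{\rm (d)} If some $\P_y$ has a minimizer with exactly $n-1$ active constraints, whose gradients are linearly dependent, then $e_i\asymp i^{-3}\log i$.

{\rm (e)} If the set of constraints active at the minimizer is not constant on $\Y$, then $e_i\asymp i^{-3}$.

{\rm (f)} Otherwise $e_i\lesssim a^i$ for some $a<1$. Unless $J$ is a polynomial, also $e_i\gtrsim b^i$ for some $b>0$.

Case {\rm (c)} requires $p\geq2$ and case {\rm (d)} requires $p\geq3$. Each case occurs on a nonempty open set of data, for suitable $n,p,m$ and degrees.
\end{thm}
The proof is given in Section \ref{generic}.

\section{Lower bounds}

\subsection{Notation and preliminaries}
We use three standard facts about semi-algebraic sets \cite{bcr,yc}.

(S1) A univariate semi-algebraic function has finitely many intervals of monotonicity and of constant sign. Their number is bounded in a semi-algebraic family.

(S2) For $t\leq1$, the $t$-neighborhood of a bounded semi-algebraic set of codimension at least $k$ has volume $O(t^k)$, uniformly in bounded semi-algebraic families.

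(S3) Let $u$ be a locally bounded semi-algebraic map on an open set $W$. There are a closed semi-algebraic set $\Sigma\subset W$ of codimension at least two, and a smooth semi-algebraic hypersurface $\Gamma$, closed in $W\setminus\Sigma$, such that $u$ is smooth off $\Sigma\cup\Gamma$ and extends continuously to $\Gamma$, locally, from each side. (The frontier of the graph has dimension less than $\dim W$, so generic one-sided cluster sets are finite; they are also connected.)

Let $\Gamma(u)$ be the part of $\Gamma$ where the two limits differ. A ball minus $\Sigma$ is connected, and so:
\begin{equation}\label{split}
\begin{array}{l}
\mbox{on a ball in $W$ that misses $\Gamma(u)$, the values of $u$ off $\Sigma\cup\Gamma$}\\
\mbox{do not split into two nonempty sets at positive distance.}
\end{array}
\end{equation}

Consider now problems $P=(f,h_1,\ldots,h_m)$ without parameter, with the same degree bounds. Let $\PP$ be the interior of the set of those whose feasible set in $\B$ is nonempty and interior to $\B$. Let $V:\PP\to\R$ be the optimal value, so that $J(y)=V(\P_y)$.

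Write $L:=f-\sum_{j=1}^m\lambda_jh_j$. A {\it multiplier} at a feasible point $\xi$ is a vector $\lambda\geq0$ with $\nabla L(\xi)=0$ and $\lambda_jh_j(\xi)=0$ for all $j$. Call it {\it strong} if $\nabla^2L(\xi)$ is positive definite on $\{u:\nabla h_j(\xi)\cdot u=0\mbox{ whenever }\lambda_j>0\}$. By Finsler's lemma this means that
\begin{equation}\label{finsler}
\nabla^2L(\xi)+2N\textstyle\sum_j\lambda_j\nabla h_j(\xi)\nabla h_j(\xi)^T\succ0\quad\mbox{for some }N.
\end{equation}
In that case, for $x$ near $\xi$,
\begin{equation}\label{growth}
f(x)-f(\xi)\geq c|x-\xi|^2+\textstyle\sum_j\lambda_j\big(h_j(x)-Nh_j(x)^2\big).
\end{equation}
The constant $c>0$ and the neighborhood are uniform over nearby triples $(P,\xi,\lambda)$.

\begin{defn}
$P\in\PP$ is {\em stable} if it has a unique minimizer, the set of multipliers there is nonempty and bounded, and all of them are strong.
\end{defn}

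These are the conditions of Kojima \cite{koj}. The second one is the Mangasarian--Fromovitz qualification \cite{gau}. So if $P'\to P$, then $V(P')\to V(P)$, and the minimizers and multipliers of $P'$ stay bounded and accumulate only at those of $P$. By (\ref{finsler}) and (\ref{growth}), stability is therefore an open condition.

\subsection{Fourth differences}
Let $\Delta_tu(y):=u(y)-u(y-t)$, and put
\[\omega_0(\delta):=\delta^2,\quad\omega_1(\delta):=\delta^{5/2},\quad\omega_2(\delta):=\delta^3\log(1/\delta),\quad\omega_3(\delta):=\delta^3.\]
Let $\omega$ be one of these functions, or $\omega(\delta)=\delta$. Say that $J$ is {\it $\omega$-rough} if $\|\Delta^4_{\delta e}J\|_{L_1(U)}\gtrsim\omega(\delta)$ for some unit vector $e$ and some compact $U$ interior to $\Y$. The next lemma is a standard inverse estimate.

\begin{lem}\label{inverse}
Suppose that $E_d\lesssim\omega(1/d)$. Then $\|\Delta^4_{\delta e}J\|_{L_1(U)}\lesssim\omega(\delta)$. If $J$ is $\omega$-rough, then $E_d\asymp\omega(1/d)$.
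\end{lem}
\begin{proof}
Let $q_d$ attain $E_d$. Apply Bernstein's inequality in $L_1$ \cite{dl} to the differences of best approximants of dyadic degrees. On an interior neighborhood of $U$ this gives $\|\partial_e^4q_d\|_{L_1}\lesssim d^4\omega(1/d)$. Hence
\[\|\Delta^4_{\delta e}J\|_{L_1(U)}\leq16E_d+C(\delta d)^4\omega(1/d).\]
Taking $d\asymp1/\delta$ proves the first claim. For the second, take $\delta=1/(Md)$. The left side is at least $cM^{-3}\omega(1/d)$, so it suffices to fix $M$ large.
\end{proof}

\begin{lem}\label{jump}
If $J$ has a jump it is $\delta$-rough. If it has a kink it is $\delta^2$-rough.
\end{lem}
\begin{proof}
Take $e$ normal to $\Gamma$ at some point. Consider the nearby points $y=z+se$ with $z\in\Gamma$ and $\delta/2<s<\delta$, a set of volume $\asymp\delta$. Among the five points entering $\Delta^4_{\delta e}J(y)$, only $y$ lies beyond $\Gamma$. Let $k=0$ for a jump and $k=1$ for a kink. Expanding on each side at $z$ gives $\Delta^4_{\delta e}J(y)=c(z)s^k+o(\delta^k)$ uniformly, with $c(z)$ bounded away from zero.
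\end{proof}

\subsection{A constraint that becomes active}
For $A\subset\{1,\ldots,m\}$ and $a\notin A$, let $T(A,a)$ be the set of stable problems such that the active set at the minimizer is $A\cup\{a\}$, the gradients indexed by $A$ are independent, and some multiplier has support exactly $A$.

Near such a problem, the implicit function theorem continues the minimizer to a smooth solution $x^0(P)$ of $\nabla L=0$, $h_j=0$ $(j\in A)$, with multiplier supported on $A$. At the point $x^0(P)$, set
\[V^0:=f,\qquad s:=h_a,\qquad\tau:=\dist\big(\nabla h_a,\,{\rm span}\{\nabla h_j:j\in A\}\big).\]

\begin{lem}\label{transition}
Near a point of $T(A,a)$, one has $V=V^0$ where $s\geq0$, and
\[V-V^0\,\gtrsim\,\min\{|s|,\,s^2/\tau^2\}\qquad\mbox{where }s<0.\]
\end{lem}
\begin{proof}
The minimizer $x$ of $P$ is close to $x^0$. Apply (\ref{growth}) to $P$ with the constraint $a$ deleted:
\[D:=V-V^0\gtrsim|x-x^0|^2+\textstyle\sum_{j\in A}h_j(x).\]
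If $s\geq0$ then $x^0$ is feasible, so $D=0$ and $x=x^0$. Otherwise choose bounded $c_j$ with $|\nabla h_a-\sum_Ac_j\nabla h_j|=\tau$ at $x^0$. Taylor's formula gives
\[0\leq h_a(x)=s+\textstyle\sum_Ac_jh_j(x)+O(\tau|x-x^0|+|x-x^0|^2).\]
Therefore $|s|\lesssim D+\tau\sqrt D$.
\end{proof}

The affine part of $h_a$ can be varied without moving $x^0$. So $T(A,a)$ is a smooth hypersurface, given locally by $s=0$. Its subset $\{\tau=0\}$ is a submanifold of $\PP$ of codimension $k+1$, where $k=n-|A|$. Let $T$ be the union of all $T(A,a)$, and let $T_k$ be the union of the sets $\{\tau=0\}$ with $|A|=n-k$. Transversality to these unions is understood piece by piece.

\begin{thm}\label{lower}
If $y\mapsto\P_y$ meets $T$ transversally at an interior point of $\Y$, then $J$ is $\omega_3$-rough. If it so meets $T_k$, with $k\in\{0,1,2\}$, then $J$ is $\omega_k$-rough.
\end{thm}
\begin{proof}
The set $\Gamma:=\{y:s(\P_y)=0\}$ is a smooth hypersurface. Choose $e$ with $\partial_es<0$, and take the same slab as in Lemma \ref{jump}. On it $s\asymp-\delta$, and by Lemma \ref{transition},
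\[\Delta^4_{\delta e}J=(V-V^0)(\P_y)+O(\delta^4)\gtrsim\min\{\delta,\delta^2/\tau^2\}.\]
As $\tau$ is bounded, the first claim follows. If $k=0$ then $\tau\equiv0$, which gives $\omega_0$. For $k=1,2$, the Lipschitz function $\tau$ vanishes on a submanifold of codimension $k$ in $\Gamma$. So the integral over the slab is at least a constant times
\[\delta\int_{u\in\R^k,\ |u|\leq c}\min\Big\{\delta,\frac{\delta^2}{(|u|+\delta)^2}\Big\}\,du\ \asymp\ \omega_k(\delta).\qedhere\]
\end{proof}

\begin{lem}\label{liouville}
If $J$ is continuous and is not a polynomial, then $E_d\geq b^d$ for some $b>0$ and all $d\geq1$.
\end{lem}
\begin{proof}
Otherwise $E_d^{1/d}\to0$ along a subsequence. As $J$ is semi-algebraic, $F(y,J(y))=0$ for some nonzero polynomial $F$. Let $a(y)$ be its leading coefficient in the last variable. The polynomials $F(y,q_d(y))$ have degree $O(d)$ and $L_1(\Y)$ norm at most $C^dE_d$. So along the subsequence they tend to zero locally uniformly on $\mathbb C^p$. Hence $aq_d$ is locally bounded, and so is $q_d$ by the maximum principle. By Montel's theorem, $J$ extends to an entire function. An entire algebraic function is a polynomial, a contradiction.
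\end{proof}

\section{Upper bounds and generic data}\label{generic}

\subsection{Matching upper bounds}
Call $\K$ {\it regular} if at each of its points the gradients in $(x,y)$ of all active constraints, including those defining $\Y$, are independent.

\begin{thm}\label{upper1}
If $\K$ is regular, then $\rho-\rho^*_i\lesssim i^{-1}$. If in addition $J$ is Lipschitz, then $\rho-\rho^*_i\lesssim i^{-2}$.
\end{thm}

When $\P_y$ is stable, let $\xi(y)$ be its minimizer. Let $\sigma(y)$ be the minimum of $|\sum_j\mu_j\nabla_xh_j(\xi(y),y)|$ over unit vectors $\mu$ supported on the active set, capped at $1$. Put $\sigma(y)=1$ if no constraint is active.

\begin{thm}\label{upper2}
Let $\P_y$ be stable for all $y$ in a closed cube $\Y'$ whose interior contains $\Y$.

{\rm (a)} Let $k\in\{1,2,3\}$. Suppose that $\sigma(y)\gtrsim\min\{1,\dist(y,Z)\}$ on $\Y'$, for a bounded, possibly empty, semi-algebraic set $Z$ of codimension at least $k+1$. Then $\rho-\rho_i^*\lesssim\omega_k(1/i)$.

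{\rm (b)} Suppose that for every $y\in\Y$ the active gradients are independent and their multipliers are positive. Then $\rho-\rho_i^*\lesssim a^i$ for some $a<1$.
\end{thm}
Both proofs are postponed to Section \ref{appendix}.

\subsection{Away from jumps and kinks}
Let $\Gamma_0:=\Gamma(V)$ and $\Omega_0:=\PP\setminus\overline{\Gamma_0}$.

\begin{prop}\label{penalty}
Let $v:=\max\{0,-h_1,\ldots,-h_m\}$. Near each point of $\Omega_0$ there is a constant $\Lambda$ such that $V=\min_\B(f+\Lambda v)$. In particular $V$ is locally Lipschitz on $\Omega_0$.
\end{prop}
\begin{proof}
Suppose not. Then there are problems arbitrarily near the given one, and $\Lambda$ arbitrarily large, for which a minimizer $\xi$ of $f+\Lambda v$ on $\B$ has $t:=v(\xi)>0$. Note that $t=O(1/\Lambda)$. Let
\[q(x):=\nabla f(\xi)\cdot(x-\xi)+C|x-\xi|^2,\]
with $C$ fixed so that $q>f-f(\xi)$ on $\B\setminus\{\xi\}$. Replace each $h_j$ by $h_j+t-q/\Lambda$. For large $\Lambda$ the new problem $\tilde P$ lies in $\Omega_0$, and $\xi$ is feasible for it. Any other feasible point $x$ of $\tilde P$ satisfies
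\[\max_j(-h_j(x))<t-\frac{f(x)-f(\xi)}{\Lambda}\leq v(x),\]
where the last inequality is the minimality of $\xi$. Hence $v(x)=0$ and $f(x)\geq f(\xi)+\Lambda t$. In particular $\xi$ is an isolated feasible point.

Near $\tilde P$, the value $V$ is therefore either below $f(\xi)+\Lambda t/3$ or above $f(\xi)+2\Lambda t/3$. Both alternatives occur on open sets, as one sees by raising or lowering all constraints slightly. This contradicts (\ref{split}).
\end{proof}

We may now apply (S3) to $\nabla V$ on $\Omega_0$, setting it to zero where it is undefined. Let $\Gamma_1:=\Gamma(\nabla V)$ and $\Omega_1:=\Omega_0\setminus\overline{\Gamma_1}$.

\begin{prop}\label{structure}
Let $P\in\Omega_1$.

{\rm (a)} $P$ is stable.

{\rm (b)} If $n+1-k$ constraints are active at the minimizer, with dependent gradients, then $k\geq1$ and $P\in\overline{T_k}$.

{\rm (c)} If $P\notin\overline T$, the active gradients are independent and their multipliers are positive.
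\end{prop}
\begin{proof}
(a) {\it Step 1: sets of minimizers are convex on $\Omega_1$.} Suppose that a point $w$ between two minimizers is not a minimizer. Let $e$ be the direction of the line through them. Add to $f$ a small multiple of the squared distance to this line. For all problems near the resulting one, $\ell(x):=e\cdot(x-w)$ is bounded away from zero at the minimizers. Adding $\pm\epsilon\ell$ to the objective shows that each sign occurs on an open set of problems. Where $V$ is differentiable, its derivative in the direction of adding $\ell$ to $f$ is the value of $\ell$ at a minimizer. This contradicts (\ref{split}) for $\nabla V$.

{\it Step 2: uniform quadratic growth.} Take $\alpha>0$ so small that subtracting $\alpha|x-w|^2$, $w\in\B$, from the objective keeps all problems near $P$ in $\Omega_1$. For such a problem, maximize over $w\in\R^n$ the concave function $\min_x(f(x)-\alpha|x-w|^2)$, the minimum being over feasible $x$. By Danskin's theorem, a maximizer $w$ is a convex combination of the corresponding minimizers $x$. By Step 1 it is one of them. Hence
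\begin{equation}\label{uqg}
f(x)-f(w)\geq\alpha|x-w|^2\qquad\mbox{for all feasible }x.
\end{equation}
In particular minimizers are unique. Let $\xi$ be that of $P$.

{\it Step 3: if $P'$ is close enough to $P$, and $\xi$ is feasible for $P'$ with a multiplier in a given bounded set, then $\xi$ is the minimizer of $P'$.} Let $f'$ be the objective of $P'$. Expanding the Lagrangian gives $f'(x)\geq f'(\xi)-C|x-\xi|^2$ for feasible $x$, with $C>0$ uniform. Put
\[W(a):=\min_{x\ {\rm feasible}}\big(f'(x)+a\cdot(x-\xi)\big)\leq f'(\xi),\]
and let $a$ maximize $W(a)-|a|^2/(4C)$. Then $|a|^2\leq4C(f'(\xi)-V(P'))$, which is small since $V$ is continuous. So the tilted problem has a unique minimizer $x$, and $x-\xi=\nabla W(a)=a/(2C)$. Thus
\[f'(\xi)\geq W(a)=f'(x)+\frac{|a|^2}{2C}\geq f'(\xi)+\frac{|a|^2}{4C}.\]
Hence $a=0$ and $x=\xi$.

{\it Step 4: multipliers.} They exist by Proposition \ref{penalty}. Let $\lambda$ be any of them, and let $u$ be a unit vector orthogonal to $\nabla h_j(\xi)$ whenever $\lambda_j>0$. Put $x_\epsilon:=\xi+\epsilon u$. When $\lambda_j>0$, the affine function
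\[\ell_j(x):=h_j(x_\epsilon)\,u\cdot(x-\xi)/\epsilon\]
has size $O(\epsilon)$. Subtract it from $h_j$, and subtract $\sum_j\lambda_j\ell_j$ from $f$. Add $C\epsilon$ to the other constraints, so that $x_\epsilon$ is feasible. The Lagrangian is unchanged, and by Step 3, $\xi$ is still the minimizer. The constraints with $\lambda_j>0$ now vanish at both $\xi$ and $x_\epsilon$. So (\ref{uqg}) gives $L(x_\epsilon)-L(\xi)\geq\alpha\epsilon^2$, and $\lambda$ is strong.

Finally, lower all constraints of $P$ by a small $t>0$. By (\ref{growth}), $V$ increases by at least $\frac t2\sum_j\lambda_j$. As $V$ is Lipschitz, the multipliers are bounded.

(b) Suppose first that $k\geq1$. Move a multiplier along a linear dependence until it vanishes at an index $a$ occurring in that dependence. Let $A$ consist of the other active indices. At $\xi$ we then have
\[\nabla f=\textstyle\sum_A\lambda_j\nabla h_j\quad(\lambda\geq0),\qquad\nabla h_a=\sum_Ac_j\nabla h_j.\]
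Perturb the gradients indexed by $A$ to be independent, and the $\lambda_j$ to be positive. Define the new $\nabla f$ and $\nabla h_a$ by the same two formulas. All this is achieved by adding small affine functions vanishing at $\xi$. By Step 3 and (a), the new problem belongs to $T_k$.

If $k\leq0$, choose a set $A$ of $n$ active indices carrying a multiplier, and one more active index $a$. Raise the remaining constraints, and perturb as above, leaving $h_a$ unchanged. This gives a point of $T_0\cap\Omega_1$. By Lemma \ref{transition}, $V$ is then nondifferentiable along a hypersurface. But $V$ is $C^1$ on $\Omega_1$ outside a set of codimension two, a contradiction.

(c) Independence follows from (b). If some multiplier vanishes, keep one such index $a$ and make the other multipliers positive by tilting $f$. Step 3 shows that $P\in\overline T$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
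We first list three generic properties. All exceptional sets are semi-algebraic.

(G1) $\K$ is regular. Apply Sard's theorem to the constant terms of the $h_j$, on each face of $\Y$.

(G2) Let $S$ be one of $\Gamma_0,\Gamma_1,T_1,T_2,T$. Then either $y\mapsto\P_y$ meets $S$ transversally at an interior point of $\Y$, or it misses $\overline S$ on all of $\Y$.

Indeed $(\theta,y)\mapsto\P_y$ is a submersion, so transversality is generic. Let $\D_S$ be the set of data meeting $S$ at an interior point. If $\P_y\in\overline S$ for some $y\in\Y$, then $\theta\in\overline{\D_S}$: translate the parameter slightly and add small polynomials in $x$. It remains to discard the boundary of $\D_S$, which is nowhere dense.

(G3) For every nonempty $A\subset\{1,\ldots,m\}$, zero is a regular value of
\[\Phi_A(x,y,\lambda,\mu):=\Big(\nabla_xf-\sum_A\lambda_j\nabla_xh_j,\ (h_j)_{j\in A},\ \sum_A\mu_j\nabla_xh_j\Big),\qquad|\mu|=1.\]
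This follows from parametric transversality, by varying the affine parts of the data.

Fix $\theta$ satisfying (G1)--(G3). Choose the cube $\Y'$ so that each closure missed on $\Y$ is also missed on $\Y'$. In each of the first five cases below we obtain an upper bound and the matching roughness. Then (\ref{chain}) and Lemma \ref{inverse} give the exact order.

If the family meets $\Gamma_0$, then $J$ has a jump. Theorem \ref{upper1} and Lemma \ref{jump} give (a). Otherwise $J$ is Lipschitz by Proposition \ref{penalty}.

If the family then meets $\Gamma_1$, $J$ has a kink, because the jump of $\nabla V$ is normal to $\Gamma_1$. The same two results give (b). Otherwise all $\P_y$, $y\in\Y'$, lie in $\Omega_1$ and are stable.

Put $k=1$ if $T_1$ is met, $k=2$ if $T_2$ is met but $T_1$ is not, and $k=3$ otherwise. By Proposition \ref{structure}(b), every dependent active set has at most $n+1-k$ elements. Moreover, $k=1$ and $k=2$ correspond exactly to conditions (c) and (d).

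We check the hypothesis of Theorem \ref{upper2}(a). The manifold $\Phi_A^{-1}(0)$ has dimension $p-(n+1-|A|)$ and is invariant under $\lambda\mapsto\lambda+t\mu$. So its projection to $\R^p$ has codimension at least $n+2-|A|$. Let $Z$ be the union of these projections for $|A|\leq n+1-k$, cut off by a large ball.

Suppose that $\sigma(y_\nu)<\nu^{-1}\min\{1,\dist(y_\nu,Z)\}$ for a sequence $y_\nu\in\Y'$. Pass to a subsequence with constant active set $A$, along which $y_\nu$, the multipliers $\lambda_\nu$ and the vectors $\mu_\nu$ attaining $\sigma(y_\nu)$ converge. The limit is a zero of $\Phi_A$, and $|A|\leq n+1-k$. By (G3) and the implicit function theorem,
\[\dist(y_\nu,Z)\lesssim|\Phi_A(\xi(y_\nu),y_\nu,\lambda_\nu,\mu_\nu)|=\sigma(y_\nu),\]
a contradiction. Hence $e_i\lesssim\omega_k(1/i)$. In particular $J$ has no kink, by Lemmas \ref{inverse} and \ref{jump}.

Theorem \ref{lower} now gives (c) and (d). The restrictions on $p$ hold because $T_k$ has codimension $k+1$. If $k=3$ and $T$ is met, the active set changes, and Theorem \ref{lower} gives (e). If $\overline T$ is missed, the active set is constant by Proposition \ref{structure}(c). Then Theorem \ref{upper2}(b) and Lemma \ref{liouville} give (f). The examples below show that every case occurs. \qed

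\subsection{Illustrative examples}
In both examples $R=4$, and $9-|x|^2\geq0$ is included among the constraints.

\begin{ex}{\rm
Consider (\ref{qp}) with $k\in\{0,1,2,3\}$ and $x=(u,v)$, so that $n=p=k+1$. Here
\[J(y)=\begin{cases}0&\mbox{if }y_1\leq0,\\ y_1^2/|y'|^2&\mbox{if }0<y_1\leq|y'|^2/2,\\ y_1-|y'|^2/4&\mbox{otherwise.}\end{cases}\]
The minimizer is unique, the two multipliers sum to $1$, and the Hessian is positive definite on the kernel of either constraint gradient. So all $\P_y$ are stable.

The family meets $T_k$ transversally at $y=0$, since $s=-y_1$ and the component of $\nabla h_a$ defining $\tau$ is $-y'$. Where both constraints are active, $|y_1|\lesssim|y'|\asymp\sigma(y)$, so one may take $Z=\{0\}$. Apply Theorems \ref{lower} and \ref{upper2}, using Theorem \ref{upper1} instead of the latter when $k=0$. The errors have exact orders
\[i^{-2},\qquad i^{-5/2},\qquad i^{-3}\log i,\qquad i^{-3}\qquad(k=0,1,2,3).\]

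Stability and the transversal intersection persist under small perturbations, and at most two constraints are active. So the argument based on (G3) gives the same rates for generic nearby data. Hence (b)--(e) occur on open sets.}
\end{ex}

\begin{ex}{\rm
Let $n=p=1$, $f=x$ and $h_1=(y-x^2)(2-x)$. Then $J(-1)=2$, $J(1)=-1$, and no $x\in[5/4,7/4]$ is feasible. So $J$ is discontinuous for all nearby data, and (a) occurs on an open set.

Next let $f=x^4+(x-y)^2$, with no further constraint. For all nearby data no constraint is active and $J$ is analytic. So (f) occurs on an open set.}
\end{ex}

\section{Appendix}\label{appendix}

\subsection{Certificates with entire coefficients}
Write $z=(x,y)$ and $r:=\max\{R,1\}$. For a power series put $\|u\|_r:=\sum|u_\alpha|r^{|\alpha|}$. For a matrix, add the norms of the entries. For a polynomial $q$,
\begin{equation}\label{small}
\|q\|_r\pm q\in Q_{\deg q}.
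\end{equation}
Indeed $1-(z_l/r)^2\in Q_1$, and one uses the identities
\[1-(uu')^2=(1-u^2)+u^2(1-u'^2),\qquad2(1\pm u)=(1\pm u)^2+(1-u^2).\]

A {\it matrix certificate} is a finite sum of terms $h_jbb^T$, with $h_j$ in the completed list and $b$ a polynomial vector. For a symmetric polynomial matrix $B$, the matrix $\|B\|_rI+B$ has a certificate of order $\deg B$. To see this, apply (\ref{small}) to each entry and use the vectors $e_k\pm e_l$.

The theorem of Scherer and Hol \cite{sh}, which is Putinar's theorem \cite{put} in the scalar case, applies because our constraints are Archimedean. It states that a symmetric polynomial matrix that is positive definite on $\K$ has a certificate. Subtracting a small multiple of $I$ and using a finite cover, we obtain:

\medskip
\noindent(C) {\it A compact family of polynomial matrices of bounded degree, each positive definite on $\K$, has certificates of bounded order with bounded coefficients.}
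\medskip

Call a sequence $(F_i)$ {\it certified} if
\[F_i=\sum_jh_j\int u_{ijw}^2\,d\nu_{ij}(w),\qquad\int\|u_{ijw}\|_{2r}^2\,d\nu_{ij}(w)\leq e^{Ci},\]
where the $\nu_{ij}$ are positive measures and the $u_{ijw}$ are real entire functions.

\begin{lem}\label{trunc}
If $f-q_i$ is certified and $q_i$ depends only on $y$, then $\rho^*_{C'i}\geq\int q_i\,d\varphi-e^{-i}$ for some integer $C'$.
\end{lem}
\begin{proof}
The norms are submultiplicative, so $\|q_i\|_{2r}\leq e^{O(i)}$. Truncate $q_i$ and all $u_{ijw}$ at degree $d$. Truncation changes $u$ by at most $2^{-d}\|u\|_{2r}$ in the norm $\|\cdot\|_r$. The truncated integrals have positive semidefinite Gram matrices, so they are sums of squares. The identity now holds up to a polynomial of degree $O(d)$ and norm $2^{-d}e^{O(i)}$. Take $d$ a large multiple of $i$, and absorb this polynomial by (\ref{small}).
\end{proof}

Fix a real even Schwartz function $\psi$ with compactly supported Fourier transform and $\int\psi^2=1$. In any dimension let $\kappa_i(t):=\prod_li\,\psi(it_l)^2$. It is an even probability density and a square. By the Paley--Wiener estimate, $\|\psi(i(\cdot-w))\|_{2r}\leq C_Me^{Ci}(1+|w|)^{-M}$ for every $M$.

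Therefore $\int\kappa_i(z-w)F_w(z)\,dw$ is certified whenever the $F_w$ have certificates of bounded order, with coefficients polynomially bounded in $i$ and $|w|$. The same holds for a product of several such kernels. All choices below can be made semi-algebraically, hence measurably.

\subsection{Proof of Theorem \ref{upper1}}
\begin{lem}\label{prox}
Let $\K$ be regular. There are $C$ and $i_0$ with the following property. Let $F=F_0+M|z-w|^4$ be nonnegative on $\K$, where $w\in\R^{n+p}$, $M\geq0$, $\deg F_0\leq d_0$ and $\|F_0\|_r\leq1$. Then $F+C|z-w|^2\in Q_{i_0}$, with coefficients polynomially bounded in $M$ and $|w|$.
\end{lem}
\begin{proof}
Let $\zeta$ minimize $F+C|z-w|^2$ on $\K$, with value $c\geq0$. Put $s:=|\zeta-w|$ and $v:=z-\zeta$. By regularity and compactness, the multipliers $\lambda$ of all the constraints of $\K$ are $O(1+Cs+Ms^3)$. Expanding at $\zeta$,
\begin{multline*}
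F+C|z-w|^2=c+\textstyle\sum_j\lambda_jh_j+M\big(2(\zeta-w)\cdot v+|v|^2\big)^2\\
+(C+2Ms^2)|v|^2+v^TB(z)v,
\end{multline*}
where $\|B\|_r\leq c_1(1+Cs+Ms^3)$ and $c_1$ depends only on the constraints and $d_0$. Let $s_0:=1/(2c_1)$ and $C:=\max\{2c_1,4/s_0^2\}$. If $s\leq s_0$, then $\|B\|_r\leq C+2Ms^2$, and we are done.

Suppose that $s>s_0$. Comparing $\zeta$ with a nearest point of $\K$ to $w$ gives $\dist(w,\K)^2\geq s^2-2/C\geq s_0^2/2$. Then $|z-w|^2-s_0^2/4$ has a certificate of bounded order. For bounded $w$ this is (C). For large $w$, use $2|z-w|^2=|2z-w|^2+|w|^2-2|z|^2$. Since $1+F_0\in Q_{d_0}$ and $Cs_0^2/4\geq1$, the claim follows.
\end{proof}

Extend $J$ to $\R^p$ by composing with the projection onto $\Y$. Let $\delta:=1/i$ and $U:=[-2,2]^p$. For $\eta\in U$, let $\ell_\eta$ be the constant $J(\eta)$. If $J$ is Lipschitz, take instead the tangent affine function at $\eta$, which exists almost everywhere. Put
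\[\Lambda(\eta):=1+\sup_{y\in\Y}\frac{|J(y)-\ell_\eta(y)|}{\delta^2+\delta^{-2}|y-\eta|^4}.\]
For $\eta\notin U$ put $\ell_\eta:=\min J$ and $\Lambda(\eta):=1$.

For a bounded semi-algebraic function $u$, let ${\rm osc}_tu(\eta)$ be its oscillation on the ball of radius $t$ about $\eta$. Applying (S2) to the boundaries of its sublevel sets, and integrating over the level, gives $\int_U{\rm osc}_tu\lesssim t$. Splitting $|y-\eta|$ dyadically, in the two cases respectively,
\[\Lambda\lesssim1+\delta^{-2}\sum_{l\geq0}16^{-l}{\rm osc}_{2^l\delta}J,\qquad\Lambda\lesssim1+\delta^{-1}\sum_{l\geq0}8^{-l}{\rm osc}_{2^l\delta}\nabla J.\]
So $\delta^2\int_U\Lambda$ is $O(\delta)$ in general, and $O(\delta^2)$ if $J$ is Lipschitz.

For $w=(w_x,\eta)$, apply Lemma \ref{prox} after dividing by a constant multiple of $\Lambda(\eta)$. It gives
\[f-\ell_\eta+\Lambda(\eta)\big(\delta^2+C|z-w|^2+\delta^{-2}|z-w|^4\big)\in Q_{i_0}.\]
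Integrate against $\kappa_i(z-w)\,dw$. By translation invariance in $w_x$, the result is $f-q_i$ with $q_i$ a function of $y$ alone, and it is certified. By the definition of $\Lambda$ and the rapid decay of $\psi$,
\[\int_\Y(J-q_i)\,d\varphi\lesssim\delta^2\int_U\Lambda+\delta^4.\]
Lemma \ref{trunc} and the monotonicity of $\rho_i^*$ complete the proof. \qed

\subsection{Proof of Theorem \ref{upper2}}
By stability, $\xi$ is continuous on $\Y'$. The set $\mathcal M$ of triples $(y,\xi(y),\lambda)$, with $y\in\Y'$ and $\lambda$ a multiplier, is compact.

\medskip\noindent{\it Step 1: an identity.} Take $H>\max_j\max_{\B\times\Y'}|h_j|$, and let
\[\hat h_j:=h_j(1-h_j/H)^{2N},\qquad\hat L(x,y,\lambda):=f-\textstyle\sum_{j=1}^m\lambda_j\hat h_j.\]
On $\mathcal M$ one has $\hat L=J$, $\nabla_x\hat L=0$, and
\[\nabla_x^2\hat L=\nabla_x^2L+(4N/H)\textstyle\sum_j\lambda_j\nabla_xh_j\nabla_xh_j^T.\]
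By (\ref{finsler}) and compactness, this Hessian is positive definite on $\mathcal M$ for $N\geq N_0$. So for $N=N_0$ we have $\hat L>J$ when $0<|x-\xi|\leq\epsilon$, for some $\epsilon>0$. On $\K_y$ the $\hat h_j$ decrease uniformly to zero as $N$ grows, and $f-J$ is bounded away from zero where $|x-\xi|\geq\epsilon$. Hence we can fix $N$ such that $\hat L>J$ on all of $\K_y\setminus\{\xi(y)\}$.

With $v:=x-\xi$, define the polynomial matrix
\[B(x,y,\xi,\lambda):=\int_0^1(1-s)\nabla_x^2\hat L(\xi+sv,y,\lambda)\,ds+M(|v|^2I-vv^T).\]
For $(y,\xi,\lambda)\in\mathcal M$ and $x\in\K_y$, we have $v^TBv=\hat L-J>0$ if $v\neq0$, and $B\succ0$ if $v=0$. By Finsler's lemma and compactness, we can fix $M$ and $c>0$ such that $B\succeq4cI$ at all these points.

For arbitrary $\xi$ and $\lambda$, put $G:=\nabla_x\hat L(\xi,y,\lambda)$ and $q:=\hat L(\xi,y,\lambda)-|G|^2/(4c)$. Taylor's formula gives
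\begin{equation}\label{identity}
f-q=\textstyle\sum_j\lambda_j\hat h_j+v^T(B-cI)v+c\,|v+G/(2c)|^2.
\end{equation}
We substitute approximations $\xi_i(y),\lambda_i(y)$, and write $B_i,q_i$ for the resulting $B,q$.

\medskip\noindent{\it Step 2: proof of {\rm (b)}.} The active set is constant. The functions $\xi$ and $\sqrt{\lambda_j}$ are analytic on $\Y$, so their Chebyshev coefficients decay geometrically. Let $\xi_i$ be the truncation at degree $i$ of the Chebyshev series of $\xi$. Let $\lambda_{ij}$ be the square of the truncation for $\sqrt{\lambda_j}$. Then $q_i\to J$ geometrically on $\Y$.

If $u$ is a univariate Chebyshev polynomial, then $1-u(y_l)^2$ is $1-y_l^2$ times a square. So (\ref{small}) also holds for the analogous weighted coefficient norm, in the basis of monomials in $x$ times Chebyshev polynomials in $y$. This norm is submultiplicative, and $(B_i)$ is a Cauchy sequence for it.

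Fix $i_1$ such that $B_{i_1}\succeq3cI$ on $\K$ and $B_i-B_{i_1}$ has norm at most $c$ for $i\geq i_1$. Then $B_{i_1}-2cI$ and $cI+B_i-B_{i_1}$ have certificates of order $O(i)$. By (\ref{identity}), $f-q_i\in Q_{O(i)}$, which proves (b).

\medskip\noindent{\it Step 3: the certificate for {\rm (a)}.} Choose a semi-algebraic selection $\lambda(y)$ of multipliers. Extend $\xi$ and $\lambda$ to $\R^p$ by composing with the projection $\pi$ onto $\Y'$. Take $\xi_i:=\kappa_i*\xi$ and $\lambda_i:=\kappa_i*\lambda$. The first and last terms on the right of (\ref{identity}) are certified.

For the middle term, recall that $B$ is affine in $\lambda$. By polarization,
\[B(x,y,\xi,\lambda)=\tilde B(x,y;\lambda,\xi,\ldots,\xi),\]
where $\tilde B$ is affine in each of its last $D+1$ arguments, for some $D$. By compactness of $\mathcal M$, there is $M'$ such that for all $\eta_0,\ldots,\eta_D\in\Y'$ the matrix
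\begin{equation}\label{polar}
\tilde B\big(x,y;\lambda(\eta_0),\xi(\eta_1),\ldots,\xi(\eta_D)\big)+\Big(M'\sum_l|y-\eta_l|^2-2c\Big)I
\end{equation}
is $\succeq cI$ on $\K$. Indeed the first term is $\succeq3cI$ when all $\eta_l$ are near $y$, and it is bounded otherwise. Now apply (C) to the closure of this family.

The certificates extend to all $\eta_l\in\R^p$, since $|y-\eta|^2-|y-\pi\eta|^2$ is affine in $y$ and nonnegative on $\Y$, hence belongs to $Q_1$. Integrating (\ref{polar}) against $\prod_l\kappa_i(y-\eta_l)\,d\eta_l$ gives $B_i-(2c-Ci^{-2})I$. So $f-q_i$ is certified for large $i$.

\medskip\noindent{\it Step 4: increments of the solution.} Put
\[s(y):=\big(\hat h_j(\xi(y),y)\big)_j\geq0,\qquad\gamma(y,\eta):=\nabla_x\hat L(\xi(y),y,\lambda(\eta)).\]
Let $y,\eta\in\Y'$ be at a small distance $\delta$, and write $\Delta\xi,\Delta\lambda$ for the increments from $y$ to $\eta$. Since $\gamma(y,y)=\gamma(\eta,\eta)=0$,
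\begin{equation}\label{gamma}
\gamma(y,\eta)=-\textstyle\sum_j\Delta\lambda_j\nabla_x\hat h_j(\xi(y),y),\qquad|\gamma(y,\eta)|\lesssim|\Delta\xi|+\delta.
\end{equation}
By positivity of the Hessian, $\hat L(\xi(y),\eta,\lambda(\eta))-J(\eta)\gtrsim|\Delta\xi|^2$. The left side equals
\[J(y)-J(\eta)-\lambda(\eta)\cdot s(y)+(\eta-y)\cdot\nabla_y\hat L(\xi(y),y,\lambda(\eta))+O(\delta^2).\]
Add the same inequality with $y$ and $\eta$ exchanged, and absorb the term $O(\delta|\Delta\xi|)$. With (\ref{gamma}) this yields
\begin{equation}\label{mono}
|\Delta\xi|^2+\lambda(\eta)\cdot s(y)+|\gamma(y,\eta)|^2\lesssim\delta\,(|\Delta\lambda|+\delta).
\end{equation}

For $\eta$ close enough to $y$, the vector $\Delta\lambda$ is supported on the active set at $y$. Then $\sigma(y)|\Delta\lambda|\leq|\gamma(y,\eta)|$, and (\ref{mono}) shows that the pointwise Lipschitz constant of $\lambda$ at $y$ is $O(\sigma(y)^{-2})$.

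For a line $\ell$ let
\[m_\ell:=\min\Big\{1,\ \delta\big/\inf_{\ell\cap\Y'}\sigma^2\Big\}\geq\delta.\]
For any two points of $\ell\cap\Y'$ at distance $\delta$, we obtain $|\Delta\lambda|\lesssim m_\ell$. So the left side of (\ref{mono}) is $O(\delta m_\ell)$.

\medskip\noindent{\it Step 5: the error.} Expanding $q_i$ about $\xi(y)$ gives, on $\Y$,
\[J-q_i\lesssim\lambda_i\cdot s+|\xi_i-\xi|^2+|\nabla_x\hat L(\xi,y,\lambda_i)|^2.\]
As $\kappa_i$ is even, Jensen's inequality bounds the right side by $\int\kappa_i(t)\,e_t(y)\,dt$, where
\[e_t(y):=\lambda(y+t)\cdot s(y)+|\xi(y+t)+\xi(y-t)-2\xi(y)|^2+|\gamma(y,y+t)+\gamma(y,y-t)|^2.\]
Let $\delta:=|t|$ be small, and let $\ell$ be a line parallel to $t$. We claim that
\begin{equation}\label{line}
\int_{\ell\cap\Y}e_t\lesssim\delta^2m_\ell.
\end{equation}

The first term of $e_t$ is $O(\delta m_\ell)$. It vanishes unless $\lambda_j(y+t)>0=\lambda_j(y)$ for some $j$. By (S1), this happens on a set of length $O(\delta)$.

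For the other terms, (S1) gives $\int|\Delta_tb|^2\lesssim\delta\sup|b|^2$ along $\ell$, uniformly for $b$ in a semi-algebraic family. Taking $b(y)=\xi(y+t)-\xi(y)$ handles the second term. For the third, take $b(y)=\gamma(y,y+t)$. By (\ref{gamma}),
\[\gamma(y,y+t)+\gamma(y,y-t)=\Delta_tb(y)+O\big(|\Delta_t\lambda|\,(|\Delta_t\xi|+\delta)\big).\]
Since $\int|\Delta_t\lambda|^2\lesssim\delta$, this proves (\ref{line}).

The projection of $Z$ along $t$ has codimension at least $k$ in $t^\perp$. By (S2), the lines within distance $u$ of $Z$ have measure $O(u^k)$. Summing (\ref{line}) over dyadic distances $u\leq1$,
\[\int_\Y e_t\lesssim\delta^2\sum_uu^k\min\{1,\delta/u^2\}\lesssim\omega_k(\delta).\]
Finally, $e_t$ is bounded and $\psi$ decays rapidly, so $\int(J-q_i)\,d\varphi\lesssim\omega_k(1/i)$. Lemma \ref{trunc} completes the proof. \qed

\end{document}
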